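\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{enumitem}

\DeclareMathOperator{\Pol}{Pol}
\DeclareMathOperator{\val}{val}
\newcommand{\AP}{\mathsf{AP}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\alg}[1]{\mathbb{#1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[Affine representations for analogical classifiers]{Affine representations for clones of analogical classifiers over finite domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the known Boolean models of analogy, every classifier on which analogical inference makes no error is affine. We study how far this persists over other finite domains, for classes of classifiers that are closed under composition. We assume only that $a:a::b:b$ and $a:b::a:b$ always hold, and that $a:a::a:x$ forces $x=a$. This is true of every model in Anti\'c's framework.

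We prove that every clone of analogical classifiers on a finite set is induced by affine operations acting on a subset of a finite abelian group. We give a decidable criterion for finitely many operations on a finite set to arise in this way, which also characterizes the homomorphic images of finite abelian algebras of finite signature. For idempotent clones on finite sets we obtain an explicit classification: such a clone preserves some model of analogy if and only if it is isomorphic to a clone of affine operations. As an application, a minor-closed class of analogical classifiers with finitely many labels consists of additive classifiers whenever it is stable under an idempotent aggregation rule that is not dictatorial on any pair of labels.
\end{abstract}

\maketitle

\section{Introduction and motivation}

An analogical proportion $a:b::c:d$ states that $a$ differs from $b$ in the way that $c$ differs from $d$. Proportions give a method of classification. To label an object $\vect d$, one finds labelled objects $\vect a,\vect b,\vect c$ that form a proportion with $\vect d$ in every attribute, and one solves the corresponding equation between labels. The classifiers on which this method never errs are called \emph{analogy-preserving}, or \emph{analogical}. Describing them tells us what analogical inference assumes about the data.

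The answer depends on the model of analogy, but the known answers have a common shape. Couceiro, Hug, Prade and Richard \cite{CHPR} showed that, in the minimal Boolean model, the analogical classifiers are the affine functions. For nominal attributes and the minimal model, a stricter form of preservation leads to essentially unary and quasi-linear functions \cite{CLMPR}. For the numerical models defined by power means, the continuous analogy-preserving functions are affine after a change of variables \cite{CLCB}. Couceiro and Lehtonen \cite{CL} placed the question in a Galois connection between classifiers and pairs of models. They computed the closed classes for the five Boolean models that arise from Anti\'c's construction \cite{Antic}, which attaches a model to every algebra. All these classes consist of affine functions. They then proposed to look for other classes of classifiers, using the models of other algebras, such as fields and median algebras.

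This raises the question whether affine behaviour belongs to the few models examined so far or to analogical inference itself. Universal algebra has studied a related question. Lepage's postulate of \emph{strong inner reflexivity} \cite{Lepage} says that $a:a::c:d$ implies $c=d$. For a class of classifiers closed under composition, it becomes the term condition that defines \emph{abelian} algebras. Abelian algebras are affine in congruence modular varieties \cite{Herrmann}. They embed into reducts of affine algebras when they satisfy a nontrivial idempotent Mal'cev condition \cite{KS}, and also when they are idempotent and simple \cite{KearnesSimple}, differential modes \cite{Stanovsky}, or quandles \cite{JPSZ}. In general they do not \cite{Quackenbush}. Homomorphic images of finite abelian algebras are nilpotent \cite{KearnesOrder}, and the homomorphic images of affine quandles are described in \cite{JS}.

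These results do not answer our question, because strong inner reflexivity can fail in Anti\'c's models. What remains is \emph{determinism}: $a:a::a:d$ implies $d=a$. It corresponds to the weak form of centrality studied by Kearnes and Kiss \cite{KK}.

In this paper we show that, over finite domains, determinism is enough to produce an affine representation. Every clone of analogical classifiers on a finite set becomes affine once each element of the domain is replaced by finitely many points of a finite abelian group (Theorem~\ref{thm:cover}). This holds for the models of all finite algebras, in all signatures. We also determine exactly which finite sets of operations admit such a representation (Theorem~\ref{thm:criterion}).

We then classify the idempotent clones of analogical classifiers on finite sets (Theorem~\ref{thm:idempotent}). They are built, by products and quotients, from the two classical models, the arithmetic one and the minimal one. Finally, we return to the two-sorted setting of \cite{CL}, with an arbitrary attribute domain and finitely many labels. There we show that stability under an idempotent aggregation rule forces analogical classifiers to be additive, unless the rule is dictatorial on some pair of labels (Theorem~\ref{thm:aggregation}).

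\section{Clones, polynomials and covers}

All sets are nonempty and all operations have positive arity. A \emph{clone} on $A$ is a set of operations on $A$ that includes the projections and is closed under composition. An \emph{isomorphism} of clones, possibly on different sets, is a bijection that preserves arities, projections and composition. We write $\Pol R$ for the clone of operations that preserve a relation $R$. An operation $f$ is \emph{idempotent} if $f(x,\dots,x)=x$ for all $x$. A clone or an algebra is idempotent if all its operations are.

The \emph{term operations} of an algebra $\alg A$ form the clone generated by its basic operations. Its \emph{polynomials} are obtained from term operations by fixing some arguments. A \emph{retraction} is a unary map $e$ with $ee=e$. Every unary map on a finite set has a power that is a retraction. Two unary polynomials are \emph{twins} if they have the form $p(\cdot,\vect a)$ and $p(\cdot,\vect b)$ for one polynomial $p$. If $g,g'$ are twins and $k,k'$ are twins, then so are $gk,g'k'$.

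An operation on an abelian group $V$ is \emph{affine} if it has the form
\[
(x_1,\dots,x_n)\mapsto r_1x_1+\dots+r_nx_n+c,
\]
where $c\in V$ and the \emph{coefficients} $r_i$ are endomorphisms of $V$. An algebra is \emph{quasi-affine} if it embeds into an abelian group equipped with affine operations. A \emph{cover} of $\alg A$ is a \emph{finite} algebra of the same signature that has a homomorphism onto $\alg A$. Finiteness matters here, since every algebra is a homomorphic image of a term algebra, and term algebras are quasi-affine.

We need one basic fact from tame congruence theory, whose short proof we recall.

\begin{fact}[{cf.\ \cite[Chapter 2]{HM}}]\label{fact:tct}
Let $\delta\subsetneq\theta$ be congruences of a finite algebra $\alg A$, with no congruence strictly between them. There is a polynomial retraction $e$ with $e(\theta)\not\subseteq\delta$ whose range $U$ has the following property. If $g\colon A\to U$ is a polynomial with $g(\theta)\not\subseteq\delta$, then $gk$ is the identity on $U$ for some unary polynomial $k$.
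\end{fact}

\begin{proof}
Let $I$ be the set of unary polynomials $g$ with $g(\theta)\not\subseteq\delta$. If $g'\in I$, then $\theta$ is generated by $\delta\cup g'(\theta)$. It is therefore the transitive closure of $\delta$ and the relations $kg'(\theta)$, for unary polynomials $k$. Hence, for $g,g'\in I$, some $gkg'$ lies in $I$.

Choose $g_0\in I$ whose range $U$ has least size. Some $g_0kg_0$ lies in $I$, so $g_0k$ permutes $U$, and a power $e$ of $g_0k$ is a retraction onto $U$. As $eg_0=g_0$, we have $e\in I$. If $g\in I$ has values in $U$, then some $gke$ lies in $I$, so $gk$ permutes $U$. Now replace $k$ by $k(gk)^j$ for a suitable $j$.
\end{proof}

\section{Models of analogy and their classifiers}

\begin{definition}\label{def:model}
A \emph{model of analogy} on $A$, or simply a \emph{model}, is a relation $R\subseteq A^4$ such that
\begin{enumerate}[label=\upshape(\roman*)]
\item $R$ contains $M_A:=\{(a,a,b,b),(a,b,a,b)\mid a,b\in A\}$, and
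\item $R$ is \emph{deterministic}: $(a,a,a,d)\in R$ implies $d=a$.
\end{enumerate}
A model is \emph{strong} if $(a,a,c,d)\in R$ implies $c=d$.
\end{definition}

\begin{example}
The \emph{minimal model} $M_A$ is strong. So is the \emph{arithmetic model} $\{(a,b,c,d)\mid a-b=c-d\}$ on any subset of an abelian group, and so are the five Boolean models of \cite{CL}. The relation that Anti\'c attaches to an arbitrary algebra is a model, but it need not be strong \cite{Antic}.
\end{example}

\begin{definition}[\cite{CL}]
Let $R$ and $S$ be models on $A$ and $B$. A function $f\colon A^n\to B$ belongs to $\AP(R,S)$ if it has the following property. Whenever $(\vect a,\vect b,\vect c,\vect d)$ lies in $R$ in every coordinate and $(f(\vect a),f(\vect b),f(\vect c),x)\in S$ for some $x\in B$, we have $(f(\vect a),f(\vect b),f(\vect c),f(\vect d))\in S$.
\end{definition}

The class $\AP(R,R)$ contains the clone $\Pol R$. The two are equal when every analogical equation has a solution in $R$.

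A \emph{square} of an algebra $\alg A$ is a quadruple
\[
\bigl(p(\vect a,\vect c),\ p(\vect b,\vect c),\ p(\vect a,\vect d),\ p(\vect b,\vect d)\bigr),
\]
where $p$ is a polynomial whose arguments are split into two blocks. The squares form the subalgebra $Q(\alg A)$ of $\alg A^4$ generated by $M_A$. This relation is a model exactly when every polynomial has the \emph{corner property}:
\[
p(\vect a,\vect c)=p(\vect b,\vect c)=p(\vect a,\vect d)=s\quad\Longrightarrow\quad p(\vect b,\vect d)=s.
\]
It is a strong model exactly when $\alg A$ is abelian.

\begin{proposition}\label{prop:squares}
For an algebra $\alg A$ with clone of term operations $C$, the following are equivalent:
\begin{enumerate}[label=\upshape(\roman*)]
\item $C\subseteq\AP(R,S)$ for some models $R$ and $S$ on $A$;
\item $Q(\alg A)$ is a model;
\item $C\subseteq\Pol R$ for some model $R$ on $A$.
\end{enumerate}
If $S$ in \textup{(i)} is strong, then $Q(\alg A)$ is strong.
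\end{proposition}

\begin{proof}
Assume (i). A square $(a,a,c,d)$ is the image, under a member of $C$, of a quadruple that lies in $M_A\subseteq R$ in every coordinate. Since $(a,a,c,c)\in S$, this square lies in $S$. This gives (ii) and the last assertion. The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(i) are immediate.
\end{proof}

We call $\alg A$ and $C$ \emph{analogical} when these conditions hold. Quasi-affine algebras are abelian, and abelian algebras are analogical.

For the rest of this section, let $A$ be finite, and put
\[
q:=|A|\geq2,\qquad m:=(q!)^q,\qquad \ell:=q(m+2).
\]
Write $[a]$ for the basis vector of $\ZZ_m^A$ indexed by $a$. For $R\subseteq A^4$, let
\[
G_R:=\ZZ_m^A\big/\bigl\langle\,[a]-[b]-[c]+[d]\ \bigm|\ (a,b,c,d)\in R\,\bigr\rangle,
\]
and let $h_R(a)$ be the class of $[a]$. This is the usual linearization of an algebra, as in \cite{Quackenbush,KS}, taken modulo $m$.

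\begin{lemma}\label{lem:linear}
If $M_A\subseteq R$ and $f\in\Pol R$, then there is an affine operation $\hat f$ on $G_R$ with $h_R(f(\vect a))=\hat f(h_R(a_1),\dots,h_R(a_n))$ for all $\vect a$.
\end{lemma}

\begin{proof}
Fix $o\in A$, and let $f_i(x):=f(o,\dots,x,\dots,o)$, with $x$ in place $i$. As $\Pol R$ contains the constants, $f_i$ preserves $R$. It therefore induces an endomorphism $r_i$ of $G_R$. All squares formed with $f$ lie in $R$. Changing the arguments from $o$ to $a_i$ one at a time gives
\[
h_R(f(\vect a))=\sum_i r_ih_R(a_i)-(n-1)h_R(f(o,\dots,o)).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:symmetric}
Let $R$ be a model, and let $\psi\in\Pol R$ have arity at least $\ell$ and be invariant under all permutations of its arguments. Then $\psi(\vect a)$ depends only on $\sum_i h_R(a_i)$.
\end{lemma}

\begin{proof}
We first show that replacing $m$ entries equal to $c$ by $b$ does not change the value. Let $s_j$, for $0\leq j\leq m$, be the value after $j$ replacements. By symmetry and the corner property,
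\begin{equation}\label{eq:period}
s_i=s_{i+d}=s\quad\Longrightarrow\quad(s_j=s\iff s_{j+d}=s)\ \text{ for all }0\leq j\leq m-d.
\end{equation}
Suppose that $s_m\neq s_0$. For $0\leq k\leq q$, let $Z_k$ be the set of values $s_j$ with $j$ divisible by $(q!)^k$. If $k<q$, two of the $q+1$ values $s_{j(q!)^k}$ with $0\leq j\leq q$ equal the same element $s$. The difference of their indices divides $(q!)^{k+1}$, and hence $m$. By \eqref{eq:period}, we get first $s\neq s_0$ and then $s\notin Z_{k+1}$. Thus $Z_0\supsetneq\dots\supsetneq Z_q\neq\varnothing$, which contradicts $|Z_0|\leq q$.

It follows that $\psi(\vect a)$ depends only on $\sum_i[a_i]\in\ZZ_m^A$. Since the arity is at least $q(m+2)$, each such sum is attained by a tuple in which every element of $A$ occurs at least three times.

Let $(a,b,c,d)\in R$. The triples
\[
(a,b,c),\quad(b,a,c),\quad(c,b,a),\quad(d,a,a)
\]
lie in $R$ in every coordinate, and the first three are permutations of each other. By determinism, replacing entries $a,b,c$ by $d,a,a$ does not change the value of $\psi$. This replacement adds $[a]-[b]-[c]+[d]$ to the sum, and the lemma follows.
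\end{proof}

Given a map $h$ from $A$ to an abelian group, say that an operation $f$ has \emph{width at most $K$ over $h$} if its arguments can be partitioned into at most $K$ blocks as follows: $f(\vect a)$ is determined by the entries $a_i$ in the singleton blocks and by the sums $\sum_{i\in I}h(a_i)$ over the other blocks $I$.

\begin{lemma}\label{lem:width}
There is a number $K$, depending only on $q$, such that for every model $R$ on $A$, every $f\in\Pol R$ has width at most $K$ over $h_R$.
\end{lemma}

\begin{proof}
Call two arguments equivalent if $f$ is invariant under their transposition. It suffices to bound the number of equivalence classes in terms of $q$. Indeed, the classes of size less than $\ell$ can then be split into singletons, and Lemma~\ref{lem:symmetric} applies to each larger class once the other arguments are fixed.

For each $s$ in the range of $f$, choose $\vect a^s$ with $f(\vect a^s)=s$. Suppose that there are sufficiently many classes. By the pigeonhole principle and Ramsey's theorem, there is a set $J$ of $\ell+2$ pairwise inequivalent arguments such that, for every $s$:
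\begin{itemize}
\item $\vect a^s$ has a constant value $c_s$ on $J$;
\item writing $x_1,\dots,x_\ell$ in increasing order into $\ell$ places of $J$, and keeping the other entries of $\vect a^s$, gives an operation $\psi_s(x_1,\dots,x_\ell)$ that does not depend on the places chosen.
\end{itemize}

We show that $\psi_s$ is symmetric, by an interchange argument in the manner of Eckmann and Hilton \cite{EH}. To exchange two adjacent entries $a,b$, reserve four consecutive places of $J$ for them, and fill these places with
\[
(a,c_s,c_s,b),\quad(c_s,c_s,a,b),\quad(a,b,c_s,c_s),\quad(c_s,b,a,c_s).
\]
These tuples lie in $M_A$ in every coordinate, and the first three give the same value of $f$. So does the fourth, in which $a$ and $b$ have been exchanged.

By Lemma~\ref{lem:symmetric}, $\psi_s$ takes the value $s$ on any tuple made of $m$ copies of $a$, $m$ copies of $b$, and $\ell-2m$ copies of $c_s$. Display the first two places of $J$ as the first two arguments of $f$. We have found, for all $a,b,s$, a tuple $\vect z$ with $f(a,b,\vect z)=f(b,a,\vect z)=s$. By the corner property, $f(a,b,\vect z')=s$ implies $f(b,a,\vect z')=s$ for every $\vect z'$. So these two arguments are equivalent, a contradiction.
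\end{proof}

\section{Affine covers for analogical classifiers}

Being analogical is not inherited by homomorphic images. We therefore isolate a consequence that is inherited, and we show that it suffices to build a cover. The use of twin polynomials on ranges of retractions comes from the theory of finite nilpotent algebras; see \cite{KearnesOrder,KK}.

For a polynomial $p(x,\vect y,\vect z)$, write $p_{\vect b\vect d}:=p(\cdot,\vect b,\vect d)$. The blocks $\vect y$ and $\vect z$ may be empty.

\begin{definition}
A finite algebra $\alg A$ satisfies the \emph{parallelogram condition} if the following holds. Let $p(x,\vect y,\vect z)$ be a polynomial with range $U$, and suppose that $p_{\vect a\vect c}$ is the identity on $U$. Then, for all $\vect b$ and $\vect d$,
\[
p_{\vect b\vect d}\text{ permutes }U,\qquad\text{and}\qquad p_{\vect b\vect d}=p_{\vect b\vect c}\,p_{\vect a\vect d}\ \text{ on all of }A.
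\]
\end{definition}

\begin{lemma}\label{lem:necessary}
Every algebra that has an analogical cover satisfies the parallelogram condition.
\end{lemma}

\begin{proof}
Let $p,U,\vect a,\vect b,\vect c,\vect d$ be as in the definition. Suppose first that $\alg A$ itself is analogical. For twins $g,g'$, the corner property gives
\begin{equation}\label{eq:twins}
g(x')=g(x)=g'(x')\quad\Longrightarrow\quad g'(x)=g(x).
\end{equation}
Let $g$ be a power of $p_{\vect b\vect d}$ that is a retraction, and let $g'$ be the same power of $p_{\vect a\vect c}$. For $x\in U$, \eqref{eq:twins} with $x'=g(x)$ gives $g(x)=x$. Hence $p_{\vect b\vect d}$ permutes $U$.

Next fix $x\in U$. Form a square from $p_{\vect y'\vect c}\,p_{\vect y\vect z}\,p_{\vect a\vect z'}(x)$ by letting $(\vect y',\vect y)$ be $(\vect b,\vect a)$ or $(\vect a,\vect b)$, and $(\vect z,\vect z')$ be $(\vect c,\vect d)$ or $(\vect d,\vect c)$. Its first three entries equal $p_{\vect b\vect c}p_{\vect a\vect d}(x)$, and its fourth is $p_{\vect b\vect d}(x)$. Thus the twins
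\[
g:=p_{\vect a\vect c}p_{\vect b\vect d}=p_{\vect b\vect d}\qquad\text{and}\qquad g':=p_{\vect b\vect c}p_{\vect a\vect d}
\]
agree on $U$. For any $x\in A$ there is $x'\in U$ with $g(x')=g(x)$, so they agree on $A$ by \eqref{eq:twins}.

Now let $\alg L$ be an analogical cover of $\alg A$. Lift $p$ to a polynomial $\tilde p$ of $\alg L$, and lift the four tuples, keeping their names. Among the unary polynomials of $\alg L$ that lift the retraction $p_{\vect a\vect c}$, choose a retraction $\tilde e$ whose range $\tilde U$ has least size. Put $\sigma:=\tilde e\tilde p_{\vect a\vect c}$. Since $\sigma\tilde e$ also lifts $p_{\vect a\vect c}$, the map $\sigma$ permutes $\tilde U$. Choose $j\geq1$ such that $\sigma^j$ is the identity on $\tilde U$.

The polynomial $p':=\sigma^{j-1}\tilde e\tilde p$ lifts $p$ and has range $\tilde U$, and $p'_{\vect a\vect c}$ is the identity on $\tilde U$. Both conclusions hold for $p'$ by the first part of the proof. They pass to $p$, because $\tilde U$ maps onto $U$.
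\end{proof}

Let $U$ be the range of a polynomial retraction of $\alg A$. Call a polynomial $g\colon A\to U$ \emph{split} if $gk$ is the identity on $U$ for some unary polynomial $k$. Let $N_U$ be the set of maps $p(\cdot,\vect b)|_U$, where $p$ is a polynomial with values in $U$ such that some $p(\cdot,\vect a)$ is the identity on $U$. Fix $o\in A$, and write $\vect o:=(o,\dots,o)$.

\begin{lemma}\label{lem:split}
Let $\alg A$ satisfy the parallelogram condition, and put $G:=G_{Q(\alg A)}$ and $h:=h_{Q(\alg A)}$. Then $N_U$ is an abelian group of permutations. Moreover, let $p(x,y_1,\dots,y_n)$ be a polynomial with values in $U$ such that some $p(\cdot,\vect c)$ is split. Then there are homomorphisms $\nu_j\colon G\to N_U$ with
\[
p(\cdot,\vect y)=\nu_1(h(y_1))\cdots\nu_n(h(y_n))\;p(\cdot,\vect o)\qquad\text{for all }\vect y\in A^n.
\]
\end{lemma}

\begin{proof}
The set $N_U$ is closed under composition, and by hypothesis it consists of permutations. Let $p'$ and $p''$ define two of its members. The parallelogram condition for $p'(p''(x,\vect y),\vect z)$ says that these members commute.

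Choose $k$ such that $p(k(\cdot),\vect c)$ is the identity on $U$. Then $p(k(\cdot),\vect o)$ permutes $U$. After composing $k$ with a power of this map, we may assume that $p(k(\cdot),\vect o)$ is the identity on $U$. Put $\nu(\vect y):=p(k(\cdot),\vect y)|_U\in N_U$.

The polynomial $kp$ has range $k(U)$, on which $kp(\cdot,\vect o)$ is the identity. The parallelogram condition, with an empty second block, gives $kp(x,\vect y)=kp(kp(x,\vect o),\vect y)$ for all $x\in A$. As $k$ is injective on $U$, we obtain
\[
p(\cdot,\vect y)=\nu(\vect y)\,p(\cdot,\vect o).
\]

Suppose that $(\vect y^1,\vect y^2,\vect y^3,\vect y^4)$ is a square in every coordinate. These four tuples are the values of one tuple $\vect w$ of polynomials at points $(\vect a,\vect c')$, $(\vect b,\vect c')$, $(\vect a,\vect d)$, $(\vect b,\vect d)$. The permutation $\nu(\vect y^1)^{-1}$ is the restriction of a polynomial. Applying the parallelogram condition to $\nu(\vect y^1)^{-1}p(k(x),\vect w)$ yields
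\[
\nu(\vect y^1)\nu(\vect y^4)=\nu(\vect y^2)\nu(\vect y^3).
\]
Since $\nu(\vect o)=\id$, it follows that $\nu(\vect y)=\prod_j\nu(o,\dots,y_j,\dots,o)$, and that each factor, as a function of $y_j$, respects the defining relations of $G$. The exponent of $N_U$ divides $|A|!$, so each factor has the form $\nu_j\circ h$.
\end{proof}

The main step is the following construction. We keep a finite affine record of each term, and we show that the record can be improved as long as it fails to determine the value of the term.

\begin{proposition}\label{prop:construction}
Let $\alg A$ be a finite algebra that satisfies the parallelogram condition. Suppose that all its basic operations have width at most $K$ over $h:=h_{Q(\alg A)}$. Then $\alg A$ has a cover that is a subalgebra of a finite abelian group equipped with affine operations.
\end{proposition}

\begin{proof}
Let $\alg T$ be the algebra of terms whose variables are the elements of $A$, and let $\val\colon\alg T\to\alg A$ be evaluation. Put $G:=G_{Q(\alg A)}$. A \emph{record} is a homomorphism $\lambda$ from $\alg T$ to a finite abelian group $V=G\times V_0$ equipped with affine operations, such that the first component of $\lambda$ is $h\circ\val$. By Lemma~\ref{lem:linear}, $h\circ\val$ is itself a record. The relation
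\[
\tau_\lambda:=\{(\val t,\val t')\mid\lambda(t)=\lambda(t')\}
\]
is reflexive, symmetric and compatible with $\alg A$. Choose $\lambda$ so that $\tau_\lambda$ has least size. If $\tau_\lambda$ is the equality relation, then $\lambda(\alg T)$ is the required cover.

Suppose that it is not. Its transitive closure $\theta$ is a congruence. Choose a congruence $\delta$ maximal among those strictly contained in $\theta$, and take $e$ and $U$ from Fact~\ref{fact:tct}. Every polynomial $A\to U$ that is not split maps $\theta$ into $\delta$.

Let $\Phi$ be the finite set of all maps $V^K\to U$, and give $\Phi$ an arbitrary abelian group structure. Put $W:=N_U\times\Phi\times V^K$, written additively. By simultaneous recursion on terms, we define a map $\mu_g\colon T\to W$ for each unary polynomial $g\colon A\to U$, in such a way that
\begin{equation}\label{eq:decode}
\mu_g(t)=(\nu,\varphi,\vect w)\quad\Longrightarrow\quad g(\val t)\equiv\nu(\varphi(\vect w))\pmod\delta.
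\end{equation}
For a variable $a\in A$, let $\mu_g(a):=(\id,\varphi,\vect 0)$, where $\varphi$ is constant with value $g(a)$. Now let $t=f(t_1,\dots,t_n)$, and put $a_i:=\val t_i$. There are two cases. The case, and every choice made in it, depends only on $g$ and $f$.

\emph{Case 1: for some $i$, a split polynomial can be obtained from $gf$ by fixing all arguments except the $i$-th.} Choose such an $i$, and put $g'(x):=gf(o,\dots,x,\dots,o)$, with $x$ in place $i$. Lemma~\ref{lem:split} provides homomorphisms $\nu_j\colon G\to N_U$ for $j\neq i$. Define
\begin{equation}\label{eq:case1}
\mu_g(t):=\mu_{g'}(t_i)+\sum_{j\neq i}\bigl(\nu_j(h(a_j)),0,\vect 0\bigr).
\end{equation}
The members of $N_U$ are restrictions of polynomials, so they preserve $\delta$. Hence \eqref{eq:decode} follows from Lemma~\ref{lem:split} and the induction hypothesis.

\emph{Case 2: there is no such $i$.} Then replacing one argument of $gf$ by a $\theta$-related element does not change its value modulo $\delta$. Let $I_1,\dots,I_K$, some possibly empty, be blocks that witness the width of $f$. Put
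\[
\vect w(t_1,\dots,t_n):=\Bigl(\sum_{i\in I_1}\lambda(t_i),\dots,\sum_{i\in I_K}\lambda(t_i)\Bigr).
\]
Suppose that two tuples of terms have the same $\vect w$. Then their values in each singleton block are $\tau_\lambda$-related, and their $h$-sums over the other blocks agree. Consequently, $\vect w$ determines $gf(a_1,\dots,a_n)$ modulo $\delta$. We can therefore choose $\varphi_{g,f}\in\Phi$ such that \eqref{eq:decode} holds with
\begin{equation}\label{eq:case2}
\mu_g(t):=\bigl(\id,\varphi_{g,f},\vect w(t_1,\dots,t_n)\bigr).
\end{equation}

Let $\lambda':=(\lambda,(\mu_g)_g)$. It takes values in a finite abelian group. Since $h(a_j)$ is a component of $\lambda(t_j)$, the right-hand sides of \eqref{eq:case1} and \eqref{eq:case2} are affine functions of $\lambda'(t_1),\dots,\lambda'(t_n)$. Thus $\lambda'$ is a record.

We have $\tau_{\lambda'}\subseteq\tau_\lambda$, and equality holds by minimality. Now \eqref{eq:decode} with $g=e$ gives $e(\tau_\lambda)\subseteq\delta$. Hence $e(\theta)\subseteq\delta$, contrary to the choice of $e$.
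\end{proof}

\begin{theorem}\label{thm:cover}
Let $R$ and $S$ be models on a finite set $A$, and let $C\subseteq\AP(R,S)$ be a clone. There exist a finite abelian group $V$, a subset $L\subseteq V$ and a surjection $\pi\colon L\to A$ with the following property. For every $n$-ary $f\in C$, there is an affine operation $\tilde f$ on $V$ such that $\tilde f(L^n)\subseteq L$ and
\[
f(\pi(x_1),\dots,\pi(x_n))=\pi(\tilde f(x_1,\dots,x_n))\qquad\text{for all }x_1,\dots,x_n\in L.
\]
In particular, this holds for $C=\Pol R$.
\end{theorem}

\begin{proof}
We may assume that $|A|\geq2$. The algebra $\alg A=(A;C)$ is analogical. It satisfies the parallelogram condition by Lemma~\ref{lem:necessary}. Its operations have bounded width by Lemma~\ref{lem:width}, applied to the model $Q(\alg A)$. Now apply Proposition~\ref{prop:construction}.
\end{proof}

\begin{theorem}\label{thm:criterion}
For a finite algebra $\alg A$ with finitely many basic operations, the following conditions are equivalent, and they are decidable.
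\begin{enumerate}[label=\upshape(\roman*)]
\item $\alg A$ has an analogical cover.
\item $\alg A$ has an abelian cover.
\item $\alg A$ has a cover that is a subalgebra of a finite abelian group equipped with affine operations.
\item $\alg A$ satisfies the parallelogram condition.
\end{enumerate}
\end{theorem}

\begin{proof}
The implications (iii)$\Rightarrow$(ii)$\Rightarrow$(i) are clear, and (i)$\Rightarrow$(iv) is Lemma~\ref{lem:necessary}. The width of an operation is at most its arity, so Proposition~\ref{prop:construction} gives (iv)$\Rightarrow$(iii).

The quadruples $(p_{\vect a\vect c},p_{\vect b\vect c},p_{\vect a\vect d},p_{\vect b\vect d})$ can be computed. They form the subalgebra of $(\alg A^A)^4$ generated by $(\id,\id,\id,\id)$ and the members of $M_A$, viewed as quadruples of constant maps. Condition (iv) holds if and only if, for each such quadruple $(g_1,g_2,g_3,g_4)$ with $g_1g_i=g_i$ for all $i$, the map $g_4$ permutes $g_1(A)$ and equals $g_2g_3$. To see this, replace $p$ by $g_1p$.
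\end{proof}

The map $\pi$ cannot always be chosen bijective, even for strong models. This phenomenon is known from \cite{Quackenbush}, and here is a small instance.

\begin{example}
On $\{0,1,2,3\}$, let $\chi(3)=1$ and $\chi(x)=0$ otherwise. Put $f(x,y):=\chi(x)+\chi(y)$, and let $f'(x,y)$ be its remainder modulo $2$. Every term operation depends on at most one argument, or is $f$ or $f'$ applied to two arguments. Hence the algebra is abelian. Both $(0,1,1,2)$ and $(0,1,1,0)$ are squares, so it is not quasi-affine.
\end{example}

\section{Explicit description of idempotent analogical classifiers}

For idempotent operations, the cover can be given a normal form, and the existence of a cover is also sufficient for being analogical. Table~\ref{table:summary} compares the conclusions.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
Clone on a finite set & Structure of the algebra\\
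\midrule
preserves a model & $\Rightarrow$ image of a finite quasi-affine algebra\\
idempotent, preserves a model & $\Leftrightarrow$ image of a standard algebra\\
idempotent, preserves a strong model & $\Leftrightarrow$ isomorphic to a standard algebra\\
\bottomrule
\end{tabular}
\medskip
\caption{The conclusions of Theorems~\ref{thm:cover} and~\ref{thm:idempotent}.}
\label{table:summary}
\end{table}

\begin{definition}
Let $H$ be a finite abelian group, and let $X_1,\dots,X_k$ be finite sets. An $n$-ary operation on $H\times X_1\times\dots\times X_k$ is \emph{standard} if it sends the arguments $(u^j,x^j_1,\dots,x^j_k)$, for $1\leq j\leq n$, to
\[
\Bigl(\sum_j r_ju^j+\sum_{j,l}\varphi_{jl}(x^j_l),\ x_1^{s(1)},\dots,x_k^{s(k)}\Bigr).
\]
Here $s\colon\{1,\dots,k\}\to\{1,\dots,n\}$ is a map, the $r_j$ are endomorphisms of $H$ with $\sum_jr_j=1$, and the maps $\varphi_{jl}\colon X_l\to H$ satisfy $\sum_j\varphi_{jl}=0$ for each $l$. A \emph{standard algebra} is such a product equipped with standard operations.
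\end{definition}

Standard operations form an idempotent clone. They preserve the product of the arithmetic model on $H$ with the minimal models on the $X_l$, which is a strong model. Identifying the elements of $X_l$ with basis vectors, we can extend these operations linearly to $H\oplus\bigoplus_l\ZZ^{X_l}$. In particular, standard algebras are quasi-affine.

\begin{lemma}\label{lem:bounded}
Let $C$ be a clone of operations $\sum_jr_jx_j$, with $\sum_jr_j=1$, on an abelian group. Suppose that the number of nonzero coefficients is bounded on $C$. Then $C$ contains an operation $d=\sum_{l=1}^k\varepsilon_lx_l$ with $\varepsilon_l^2=\varepsilon_l$ and $\varepsilon_l\varepsilon_j=0$ for $l\neq j$. Moreover, for each $\sum_jr_jx_j\in C$ there is a map $s$ with $r_j=\sum_{s(l)=j}\varepsilon_l$ for all $j$.
\end{lemma}

\begin{proof}
If the group is trivial, take $k=1$. Otherwise choose $d\in C$ with the greatest number $k$ of nonzero coefficients, and discard its other arguments.

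For $f=\sum_jr_jx_j\in C$, the operation $d(f(\vect x^1),\dots,f(\vect x^k))$ has coefficients $\varepsilon_lr_j$. For fixed $l$, these sum to $\varepsilon_l\neq0$. By maximality, exactly one of them, $\varepsilon_lr_{s(l)}$, is nonzero, and it equals $\varepsilon_l$. Summing over $l$ gives the formula for $r_j$.

For $f=d$, this formula shows that $s$ is a bijection and that $\varepsilon_{s(l)}=\varepsilon_l$. Thus $\varepsilon_l^2=\varepsilon_l\neq0$, which forces $s(l)=l$.
\end{proof}

\begin{lemma}\label{lem:standard}
Every finite idempotent quasi-affine algebra $\alg L$ is isomorphic to a standard algebra with the following properties.
\begin{enumerate}[label=\upshape(\alph*)]
\item Each translation $x\mapsto x+u$, with $u\in H$, is a polynomial and a twin of the identity.
\item Some $k$-ary term operation $d$ has $s=\id$.
\end{enumerate}
\end{lemma}

\begin{proof}
Embed $\alg L$ in an abelian group $V$, and translate so that $0\in L$. By idempotence, the affine operations that represent terms have no constant part, and their coefficients map $L$ into $L$. We may thus assume that $L$ generates $V$. Then the coefficients of each term sum to $1$, and only finitely many coefficients occur in all.

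Call a coefficient $\gamma$ \emph{repeatable} if, for every $n$, some term has $n$ coefficients equal to $\gamma$. By identifying the other variables, we see that
\[
y+\gamma\sum_{i=1}^n(z_i-y)
\]
is then a term operation for every $n$. So all positive multiples of $\gamma z$, for $z\in L$, lie in $L$. Hence $\gamma V$ is finite. Choosing $n$ with $n\gamma=0$ shows that $y+\gamma z$ is a polynomial in $y$ and $z$.

Let $H$ be the sum of the groups $\gamma V$ over all repeatable $\gamma$. Then $L+H=L$, and (a) holds. If $\gamma$ is repeatable, so is $r\gamma$ for every coefficient $r$. Thus $H$ is invariant under all coefficients.

On $V/H$, the number of nonzero coefficients of a term is bounded, so Lemma~\ref{lem:bounded} applies. Let $\bar L$ be the image of $L$ in $V/H$, and put $X_l:=\varepsilon_l\bar L\subseteq\bar L$. Since $\bar L$ is closed under $d$, the map $(x_1,\dots,x_k)\mapsto\sum_lx_l$ is a bijection from $\prod_lX_l$ to $\bar L$.

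Choose representatives $\iota_l\colon X_l\to V$. Then $(u,\vect x)\mapsto u+\sum_l\iota_l(x_l)$ is a bijection from $H\times\prod_lX_l$ to $L$. It puts $\sum_jr_jx_j$ in standard form, with $\varphi_{jl}=r_j\iota_l-\iota_l$ for $j=s(l)$, and $\varphi_{jl}=r_j\iota_l$ otherwise.
\end{proof}

\begin{theorem}\label{thm:idempotent}
Let $C$ be an idempotent clone on a finite set $A$, and put $\alg A:=(A;C)$. The following are equivalent.
\begin{enumerate}[label=\upshape(\roman*)]
\item $C\subseteq\AP(R,S)$ for some models $R$ and $S$ on $A$.
\item $\alg A$ is a homomorphic image of a standard algebra.
\item $C$ is isomorphic to a clone of affine operations on an abelian group.
\end{enumerate}
Moreover, $S$ in \textup{(i)} can be chosen strong if and only if $\alg A$ is isomorphic to a standard algebra.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Let $\alg L$ be the cover given by Theorem~\ref{thm:cover}. Its unary term operations induce the identity on $A$. Among them choose a retraction $e$ whose range $L'$ has least size. Then $L'$ still maps onto $A$.

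For each basic operation $f$, the map $x\mapsto ef(x,\dots,x)$ permutes $L'$, by minimality. Let $g_f$ be a power of this map that inverts it on $L'$. The operations $g_fef$ make $L'$ an idempotent quasi-affine cover of $\alg A$. Now apply Lemma~\ref{lem:standard}.

(iii)$\Rightarrow$(ii). The $|A|$-ary members of $C$ form a finite idempotent algebra under composition. Evaluation at an enumeration of $A$ maps it onto $\alg A$. By (iii), it embeds into a power of an abelian group equipped with affine operations. Again Lemma~\ref{lem:standard} applies.

For the rest of the proof, assume (ii). Write $\alg A=\alg L/\theta$, where $\alg L$ is as in Lemma~\ref{lem:standard}, and regard $L$ as a subset of $W:=H\oplus\bigoplus_l\ZZ^{X_l}$. Every $\theta$-class $P$ is a subalgebra. Let $D_P$ be the subgroup generated by the differences of elements of $P$. We claim that
\begin{equation}\label{eq:flat}
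P=L\cap(p+D_P)\qquad\text{for all }p\in P.
\end{equation}
By (a), the translations by $H$ permute the $\theta$-classes. Let $H_P$ be the stabilizer of $P$, and let $Y_l$ be the projection of $P$ to $X_l$. For $y\in Y_l$, choose $p_{l,y}\in P$ whose $X_l$-coordinate is $y$. By (b), the element $d(p_{1,y_1},\dots,p_{k,y_k})$ of $P$ has the form $(\sum_l\psi_l(y_l),\vect y)$, for suitable maps $\psi_l\colon Y_l\to H$. Therefore
\[
P=\Bigl\{(u,\vect y)\in H\times\prod_lY_l\ \Bigm|\ u-\sum_l\psi_l(y_l)\in H_P\Bigr\}.
\]
Extending the $\psi_l$ linearly shows that $P$ is the intersection of $L$ with a subgroup of $W$. This proves \eqref{eq:flat}.

(ii)$\Rightarrow$(i). Every square of $\alg A$ lifts to a square $(a_1,a_2,a_3,a_4)$ of $\alg L$, and $a_4=a_2+a_3-a_1$ in $W$. If $a_1,a_2,a_3$ lie in one class, then so does $a_4$, by \eqref{eq:flat}. Thus $Q(\alg A)$ is a model.

(ii)$\Rightarrow$(iii). Let $D$ be generated by the differences of elements of $L$, and put $D_0:=\bigcap_PD_P$. Both groups are invariant under the coefficients of terms on $W$, because $L$ and the classes $P$ are subalgebras. It suffices to show that two terms agree on $A$ if and only if their coefficients agree on $D/D_0$.

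If the coefficients $\gamma_j$ and $\gamma'_j$ agree on $D/D_0$, then the values of the two terms on $L$ differ by $\sum_j(\gamma_j-\gamma'_j)(x_j-x_1)\in D_0$. They are $\theta$-related by \eqref{eq:flat}.

Conversely, let the terms agree on $A$, and let $\gamma,\gamma'$ be their coefficients at one variable. Substitute $x\in L$ for this variable and $y\in L$ for all others. This gives
\[
y+\gamma(x-y)\in P\quad\Longrightarrow\quad(\gamma-\gamma')(x-y)\in D_P.
\]
Fix $p\in P$ and $z\in L$, and put $w:=z-p$ and $\beta:=1-\gamma$. The standard form shows that $\gamma\beta w\in H$. Hence both pairs
\[
(x,y)=(p+\beta^2w,\ p-\gamma\beta w)\qquad\text{and}\qquad(x,y)=(p-\gamma\beta w,\ p+\gamma^2w)
\]
lie in $L^2$. Both satisfy $y+\gamma(x-y)=p$, and their differences $x-y$ are $\beta w$ and $-\gamma w$. It follows that $(\gamma-\gamma')w\in D_P$. The elements $w$ generate $D$, and $P$ was arbitrary, so $(\gamma-\gamma')D\subseteq D_0$.

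It remains to prove the last assertion. We have seen that standard algebras preserve a strong model. Conversely, let $S$ be strong, so that $Q(\alg A)$ is strong. By (a), $(x,x+u,y,y+u)$ is a square of $\alg L$ for all $x,y\in L$ and $u\in H$. Hence $H_P$ does not depend on $P$. It is invariant under all $r_j$, because $P$ is a subalgebra. After factoring it out, we may assume that $H_P=0$.

Write $\vect x\approx\vect y$ if $H\times\{\vect x\}$ and $H\times\{\vect y\}$ have the same image in $A$; otherwise their images are disjoint. This equivalence relation on $\prod_lX_l$ is preserved by $(\vect x^1,\dots,\vect x^k)\mapsto(x^1_1,\dots,x^k_k)$, by (b). It is therefore a product of equivalence relations on the $X_l$. Choose transversals $X'_l$ for these relations. Then $H\times\prod_lX'_l$ is a standard subalgebra that maps bijectively onto $A$.
\end{proof}

Suppose, for instance, that $|A|$ is a prime and $S$ is strong. Then an idempotent clone contained in $\AP(R,S)$ consists of affine operations for some cyclic group structure on $A$, as it does in the Boolean case.

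The next example shows that the quotient in (ii) is needed, and that (i) does not imply (iii) on infinite sets.

\begin{example}\label{ex:monoid}
Let $E$ be a commutative monoid, and let $A:=E\cup\{*\}$. For $c\in E$, put $f_c(x,y):=x+c$ if $x\in E$ and $y=*$, and $f_c(x,y):=x$ otherwise. These operations are idempotent. A term with leftmost variable $x_1$ has value $*$ if $x_1=*$. Otherwise its value is $x_1+\sum_{i:\,x_i=*}c_i$, for fixed $c_i\in E$. So the algebra is analogical provided that, in $E$,
\[
a+c=b+c=a+d=s\quad\Longrightarrow\quad b+d=s.
\]

This implication holds in $E=\ZZ_2$. The resulting three-element algebra preserves no strong model, since $f_1(*,0)=f_1(*,*)$ but $f_1(0,0)\neq f_1(0,*)$.

The implication also holds in $E=\{0,1,1',2,3,\dots\}$, where $1'$ counts as $1$ in every sum with a nonzero element. Here
\[
f_1(f_1(x,y),y)=f_1(f_{1'}(x,y),y)
\]
is an identity. In a clone of affine operations, it would imply $f_1(f_1(x,y),x)=f_1(f_{1'}(x,y),x)$. This fails at $(x,y)=(0,*)$.
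\end{example}

\section{Analogical classifiers stable under aggregation}

We now let the attribute domain $A$ be arbitrary, and we keep the label set $B$ finite. Following \cite{CL}, a \emph{minion} is a class $\mathcal K$ of functions $A^n\to B$ that is closed under permuting, identifying and adding arguments. It is \emph{stable under left composition} with a clone $C$ on $B$ if $f(g_1,\dots,g_k)\in\mathcal K$ for all $f\in C$ and all $g_1,\dots,g_k\in\mathcal K$ of equal arity. The members of $C$ can be seen as rules for combining the outputs of several classifiers. Idempotence then means that unanimous outputs are respected.

A two-element subset of $B$ is a \emph{dictatorial pair} for $C$ if every member of $C$ restricts to a projection on it. A function $g\colon A^n\to B$ is \emph{additive} if there are an abelian group $G$, an injection $h$ from the range of $g$ to $G$, and maps $\varphi_i\colon A\to G$, such that
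\[
h(g(x_1,\dots,x_n))=\varphi_1(x_1)+\dots+\varphi_n(x_n).
\]

\begin{theorem}\label{thm:aggregation}
Let $C$ be an idempotent clone on a finite set $B$.
\begin{enumerate}[label=\upshape(\roman*)]
\item Suppose that $C$ has no dictatorial pair. Let $R$ be a model on any set $A$, and let $S$ be a model on $B$. If a minion $\mathcal K\subseteq\AP(R,S)$ is stable under left composition with $C$, then every member of $\mathcal K$ is additive.
\item If $C$ has a dictatorial pair, then this conclusion fails for the componentwise action of $C$ on the label set $B^2$, already with $|A|=3$ and the minimal models.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $g\in\mathcal K$ be nonconstant, with range $X$, and let $B_0$ be the subalgebra of $(B;C)$ generated by $X$. Let $Q\subseteq B_0^4$ be the subalgebra generated by the images under $g$ of the quadruples that lie in $R$ in every coordinate.

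Each element of $Q$ is the image of such a quadruple under some classifier $f(g(\vect x^1),\dots,g(\vect x^k))\in\mathcal K$. Hence $Q$ is deterministic. We have $M_X\subseteq Q$, and $X^2$ generates $B_0^2$ by idempotence, so $M_{B_0}\subseteq Q$. Thus $Q$ is a model on $B_0$ that is preserved by $C$.

The function $h_Q\circ g$ sends quadruples that lie in $M_A$ in every coordinate to arithmetic proportions. As in Lemma~\ref{lem:linear}, it is a sum of unary functions. It remains to show that $h_Q$ is injective.

Suppose that a fibre $P$ of $h_Q$ contains distinct elements $a$ and $b$. By Lemma~\ref{lem:linear} and idempotence, $P$ is a subalgebra. By Lemma~\ref{lem:width}, the restrictions to $P$ of the members of $C$ depend on a bounded number of arguments. By Theorem~\ref{thm:idempotent}, they form a clone isomorphic to a clone of affine operations. Idempotence and dependence on an argument are preserved by isomorphisms, so Lemma~\ref{lem:bounded} applies to that clone.

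Let $d_l(x,y):=d(y,\dots,x,\dots,y)$, with $x$ in place $l$. In the affine clone, $d_l(x,y)=y+\varepsilon_l(x-y)$. The identities
\begin{gather*}
d(d_1(x,y),\dots,d_k(x,y))=x,\\
f(z_1,\dots,z_n)=z_{s(l)}\quad\text{whenever each }z_j\text{ is }d_l(x,y)\text{ or }y,
\end{gather*}
hold there, where $s$ is the map associated with $f$. They therefore hold on $P$. By the first, $d_l(a,b)\neq b$ for some $l$. By the second, $\{d_l(a,b),b\}$ is a dictatorial pair, a contradiction.

(ii) If $\{u,v\}$ is a dictatorial pair, then $C$ acts by projections on the four labels in $\{u,v\}^2$. Name these labels $0,1,2,*$. On $A=\ZZ_3$, let $g(x,y):=x+y$, except that $g(2,2):=*$. Since $g$ is injective in each variable, it belongs to $\AP(M_A,M_{B^2})$. The minion generated by $g$ is contained in this class and is stable under left composition with $C$.

However, $g$ sends two quadruples that lie in $M_A$ in every coordinate to $(2,0,0,1)$ and $(2,0,0,*)$. The first uses $x\in\{0,1\}$ and $y\in\{2,0\}$, and the second uses $x,y\in\{1,2\}$. Additivity would give $h(1)=h(*)$, contrary to injectivity.
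\end{proof}

\section{Conclusion and perspectives}

Over a finite domain, the choice of a model affects which classifiers are analogical, but every clone of such classifiers has a finite affine representation. For idempotent clones, this representation has an explicit form and characterizes the property of preserving a model.

Our results leave three questions open. First, the models obtained from Theorem~\ref{thm:idempotent} satisfy Definition~\ref{def:model}, but we have not determined which of them arise from Anti\'c's construction. Second, our covers are very large, partly because Lemma~\ref{lem:width} uses Ramsey's theorem, and we do not know how small they can be made. Third, Example~\ref{ex:monoid} shows that an idempotent analogical clone on an infinite set need not be isomorphic to a clone of affine operations. We do not know whether it must be a homomorphic image of a clone of idempotent affine operations.

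\end{document}
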